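\documentclass[a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[shortlabels]{enumitem}
\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\tp}{^{\mathrm{T}}}
\newcommand{\Cov}{\operatorname{Cov}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title[Stability of adaptive conditional particle filters]{Stability of adaptive conditional particle filters with diffuse initial distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The fully diffuse initialisation conditional particle filter of Karppinen and Vihola learns the covariance and the scale of its proposal on-line. Its consistency has been established on compact domains, assuming that the adapted quantities stay within fixed bounds. We analyse the method with no constraint on either the covariance or the scale, in any dimension. On a bounded convex domain, included in the first potential, we prove stability, a strong law of large numbers, convergence of the adaptation and a central limit theorem. On an unbounded domain with an improper flat prior, the strong law holds whenever the running mean and covariance do not blow up. For a class that contains the noisy random walk and stochastic volatility models, this event has probability arbitrarily close to one if the adaptation starts slowly enough, and probability one with a restart rule. No drift condition is needed. Two counterexamples delimit the results: the Metropolised treatment of a bounded domain can make the scale diverge and the averages inconsistent, and on an unbounded domain the unconstrained chain can escape to infinity.
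\end{abstract}

\maketitle

\section{Introduction}

Hidden Markov models are often specified with a flat prior on the first latent state. The conditional particle filter (CPF) \cite{pmcmc,whiteley} cannot draw its first particles from such a prior, or draws them inefficiently. Karppinen and Vihola \cite{kv} generate them instead by Gaussian random-walk steps around the reference trajectory, and call the result the fully diffuse initialisation CPF (FDI-CPF). The covariance of the steps is learnt by the adaptive Metropolis (AM) rule \cite{hst}, or by a Rao-Blackwellised adaptive scaling within AM (ASWAM) rule \cite{andrieu-thoms}, which also tunes a scale factor towards a target acceptance rate.

Theorem 1 of \cite{kv} is a strong law of large numbers for these algorithms. It assumes a compact domain, a uniform mixing condition, a positive lower bound on the eigenvalues of all the adapted covariances, and two-sided bounds on all the adapted scales. The first two hypotheses exclude the flat prior on $\R^d$. The last two concern the output of the algorithm rather than the model. They can be enforced by discarding updates, but for the unmodified algorithm they are supported in \cite{kv} only by experiments.

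Similar restrictions appear in the theory of adaptive random-walk Metropolis algorithms. Saksman and Vihola \cite{saksman-vihola} treat unbounded domains, but keep a lower bound on the covariance. Vihola \cite{vihola-collapse} removes that bound in dimension one, or when the proposal has a fixed component. The closest result on the ASWAM rule is \cite{vihola-asm}, where the scale is free, but the covariance is truncated from both sides and the target acceptance rate is below $1/2$. More recent general results assume simultaneous uniform ergodicity \cite{laitinen-vihola}, or tightness of both the chain and the parameters \cite{chotard}, while the subgeometric theory of \cite{atchade-fort} requires drift conditions.

We leave both the covariance and the scale unconstrained. The main observation is that they can be controlled together, by a single Lyapunov function which combines the log-determinant of the covariance with the absolute value of the log-scale. We also remove the compactness and uniform mixing hypotheses, and keep from the latter only the boundedness of the potentials. In return, we assume a convex domain and mild positivity and continuity of the model.

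Section \ref{sec:model} describes the algorithm, and Section \ref{sec:results} states the results. Section \ref{sec:examples} verifies the assumptions for standard models and gives two counterexamples. Section \ref{sec:discussion} lists what remains open. The proofs are in the appendices.

\section{The model and the adaptive filter}
\label{sec:model}

The target is a probability distribution on $(\R^d)^T$ of the Feynman-Kac form
\[
 \pi(\ud x_{1:T})=\mathcal{Z}^{-1}1(x_1\in D)\,\ud x_1\,G_1(x_1)\prod_{k=2}^T M_k(x_{k-1},\ud x_k)G_k(x_{k-1},x_k),
\]
where $D\subset\R^d$, the $M_k$ are Markov transitions and the $G_k\ge0$ are potentials. We set $G_1=0$ outside $D$, and write $\pi_1$ for the law of $x_1$ and for its density. The centred Gaussian density with covariance $C$ is $q_C$.

One FDI-CPF iteration with $N\ge2$ particles and reference path $x=x_{1:T}$ draws independent $w_1,\dots,w_N\sim q_C$ and sets
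\[
 Z_1^{(1)}=x_1,\qquad Z_1^{(i)}=(x_1\oplus w_1)\oplus w_i\quad(i\ge2).
\]
The \emph{plain move} is $z\oplus w=z+w$, so that particles outside $D$ get zero weight. The \emph{Metropolised move} is $z\oplus w=z+w1(z+w\in D)$. Both are described in \cite[Section 3.2]{kv}, where the second is suggested for constrained domains. They coincide if $D=\R^d$, and we then call the move plain.

The first particles have weights $\tilde W_1^{(i)}=G_1(Z_1^{(i)})$, and $W_k^{(i)}$ denotes normalised weights. At time $k+1$, each particle $i\ge2$ picks an ancestor $a$ with probability $W_k^{(a)}$ and is drawn from $M_{k+1}(Z_k^{(a)},\cdot)$, whereas $Z_{k+1}^{(1)}=x_{k+1}$ has ancestor $a=1$. The new weights are $\tilde W_{k+1}^{(i)}=G_{k+1}(Z_k^{(a)},Z_{k+1}^{(i)})$. The output path is $x'_k=Z_k^{(B_k)}$, where $B_T$ is drawn from $W_T$. With ancestor tracing, $B_k$ is the ancestor of $B_{k+1}$. With backward sampling, the $M_k$ have densities, and $B_k=i$ with probability proportional to $W_k^{(i)}M_{k+1}(Z_k^{(i)},x'_{k+1})G_{k+1}(Z_k^{(i)},x'_{k+1})$. In particular, $B_1$ is then drawn with probabilities
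\[
 V^{(i)}\propto g(Z_1^{(i)},x_2'),\qquad g(z,y)=G_1(z)M_2(z,y)G_2(z,y),
\]
where $g=G_1$ if $T=1$. In all cases, the transition $P_C$ from $x$ to $x'$ leaves $\pi$ invariant \cite[Section 2]{kv}.

Let $X_n$ be the path after $n$ iterations, and $Y_n$ its first state. Iteration $n$ uses $C_{n-1}=e^{\delta_{n-1}}\Sigma_{n-1}$, and is followed by the update
\begin{equation}
\label{eq:adapt}
\begin{aligned}
 \mu_n&=(1-\eta_n)\mu_{n-1}+\eta_n\textstyle\int z\,\nu_n(\ud z),\\
 \Sigma_n&=(1-\eta_n)\Sigma_{n-1}+\eta_n\textstyle\int(z-\mu_{n-1})(z-\mu_{n-1})\tp\nu_n(\ud z).
\end{aligned}
\end{equation}
In the \emph{AM} adaptation, $\nu_n$ is the point mass at $Y_n$ and $\delta_n\equiv\delta_0$. The \emph{ASWAM} adaptation uses backward sampling, $\nu_n$ gives mass $V^{(i)}$ to $Z_1^{(i)}$, and
\[
 \delta_n=\delta_{n-1}+\eta_n(\alpha_n-\alpha_*),\qquad\alpha_n=1-V^{(1)}.
\]
These are Algorithms 6 and 7 of \cite{kv}, without any stabilisation. The parameter $\zeta_n=(\mu_n,\Sigma_n,\delta_n)$ lives in $\R^d\times\{\text{positive definite matrices}\}\times\R$, and compactness refers to this space. The step sizes are
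\[
 \eta_n=\eta_*(n+n_0)^{-\gamma}\in(0,1),\qquad\gamma\in(0,1],
\]
with an integer $n_0\ge0$. We take $\mu_0$ in the interior of $D$, and an initial path along which the potentials (and the transition densities, if used) are positive.

\section{Stability and consistency of the adaptation}
\label{sec:results}

All our results rest on the following condition, which allows the improper case $D=\R^d$.

\begin{assumption}[Regularity]
\label{a:basic}
\leavevmode
\begin{enumerate}[(i)]
\item The potentials are bounded.
\item $D$ is closed and convex with non-empty interior, and $\pi_1$ is bounded away from zero on bounded subsets of $D$.
\item With the ASWAM, $0<\alpha_*<1-1/N$, and $G_1(x_1)$, $M_2(x_1,x_2)$ and $G_2(x_1,x_2)$ are continuous and positive on $D\times\R^d$.
\end{enumerate}
\end{assumption}

The value $1-1/N$ is the acceptance rate when all weights are equal. The recommendation $\alpha_*=0.8$ of \cite{kv} is covered for $N\ge6$. Define the event
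\[
 \B=\Big\{\sup_n\big(|\mu_n|+\|\Sigma_n\|\big)<\infty\Big\}.
\]
For the ASWAM with the Metropolised move, and only then, we include also $\sup_n\delta_n<\infty$ in the definition of $\B$.

\begin{theorem}
\label{thm:main}
Suppose that Assumption \ref{a:basic} holds, and let $f$ be bounded and measurable. Almost surely on $\B$, we have $\inf_n\lambda_{\min}(\Sigma_n)>0$, $\sup_n|\delta_n|<\infty$ and
\begin{equation}
\label{eq:slln}
 \frac1n\sum_{k=1}^nf(X_k)\xrightarrow{n\to\infty}\pi(f).
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:main}. Its last part shows that, with bounded potentials alone and for any $D$, \eqref{eq:slln} holds almost surely on the event that $(\zeta_n)$ stays in a compact set. So convexity, positivity and continuity are needed only to prove the bounds that \cite{kv} assumes.

\subsection{Bounded domains}

Let $\mu_\pi$ and $\Sigma_\pi$ be the mean and covariance of $\pi_1$. Let $\bar\alpha(C)$ be the expectation of $1-V^{(1)}$ in an iteration with covariance $C$ started from $\pi$. We say that \emph{the adaptation converges} if
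\[
 \mu_n\to\mu_\pi,\qquad\Sigma_n\to\Sigma_\pi,\qquad\delta_n\to\delta_\infty\in\R,
\]
and, with the ASWAM, $C_\infty=e^{\delta_\infty}\Sigma_\pi$ satisfies $\bar\alpha(C_\infty)=\alpha_*$.

\begin{theorem}
\label{thm:bounded}
Suppose that Assumption \ref{a:basic} holds and $D$ is bounded. Consider the AM with either move, or the ASWAM with the plain move. Then the conclusions of Theorem \ref{thm:main} hold almost surely. If $\gamma>1/2$, the adaptation converges almost surely, and for bounded measurable $f$,
\[
 \frac1{\sqrt n}\sum_{k=1}^n\big(f(X_k)-\pi(f)\big)\to\sigma_f(C_\infty)\,\xi\qquad\text{in distribution}.
\]
Here $\sigma_f^2(C)$ is the asymptotic variance under $P_C$, and $\xi$ is standard normal and independent of $C_\infty=\lim C_n$.
\end{theorem}

The proof is in Appendix \ref{app:bounded}. The theorem is false for the one combination it omits; see Proposition \ref{prop:metropolised}.

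\subsection{Unbounded domains}

To control the probability of $\B$ when $D$ is unbounded, we add a condition on the first marginal only.

\begin{assumption}[Tails]
\label{a:tail}
All moments of $\pi_1$ are finite, and there are a ball $U$ and $c>0$ such that $\pi_1((1-t)z+ty)\ge c\,\pi_1(z)$ for all $z\in\R^d$, $y\in U$ and $t\in[0,1]$.
\end{assumption}

\begin{theorem}
\label{thm:unbounded}
Suppose that Assumptions \ref{a:basic} and \ref{a:tail} hold and $\gamma>3/4$. Consider the AM or the ASWAM with the plain move, and let $\pi(|f|^p)<\infty$ for all $p\ge1$.
\begin{enumerate}[(i)]
\item Almost surely on $\B$, the adaptation converges and \eqref{eq:slln} holds.
\item Fix $\zeta_0$ and a law of $X_0$ that is absolutely continuous with respect to $\pi$. Then $\P(\B)\to1$ as $n_0\to\infty$.
\item Suppose that $(X_n,\zeta_n)$ is initialised afresh as in (ii) whenever $|\mu_n|+\|\Sigma_n\|>2^j$, where $j$ counts the earlier restarts, and that the step sizes are not reset. For any $n_0$, almost surely, there are finitely many restarts, the adaptation converges and \eqref{eq:slln} holds.
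\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:unbounded}. The restarts in (iii) are of the kind used in \cite{amp,andrieu-moulines}, but they monitor neither the small eigenvalues nor the scale.

\section{Examples}
\label{sec:examples}

\subsection{Linear-Gaussian dynamics}

Let $D=\R^d$, let the $M_k$ be non-degenerate linear-Gaussian transitions, and let the potentials be positive, bounded and log-concave, with $\mathcal Z<\infty$. Marginals of log-concave densities are log-concave \cite{prekopa}, so $\pi_1$ is positive, continuous and bounded, and has all moments. Moreover,
\[
 \pi_1((1-t)z+ty)\ge\min\{\pi_1(z),\pi_1(y)\}\ge\frac{\inf_U\pi_1}{\sup\pi_1}\,\pi_1(z).
\]
Both assumptions therefore hold, for any $\alpha_*\in(0,1-1/N)$. This covers the flat-prior noisy random walk, stochastic volatility (with non-zero observations) and multivariate normal models of \cite[Section 4]{kv}, to which the theorem of that paper does not apply.

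\subsection{Failure of the Metropolised move}

If all Metropolised proposals leave $D$, the first particles coincide, and $\alpha_n=1-1/N>\alpha_*$. A scale that is too large is then increased further. This feedback can be permanent.

\begin{proposition}
\label{prop:metropolised}
Suppose that Assumption \ref{a:basic} holds, $D$ is bounded, $\gamma<1$, and $g(z,y)/g(z',y)$ is bounded over $z,z'\in D$ and $y$. Consider the ASWAM with the Metropolised move, from any initial state. There are finitely many indicator functions such that, with positive probability, $\delta_n\to\infty$ and \eqref{eq:slln} fails for at least one of them. The probability is one if $g(z,y)$ does not depend on $z\in D$.
\end{proposition}

\subsection{Escape to infinity}

Transient adaptive chains are known for other samplers \cite{lrr}. The next example shows that, without restarts, the conclusion of Theorem \ref{thm:unbounded}(ii) cannot be improved to $\P(\B)=1$.

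\begin{proposition}
\label{prop:escape}
Let $\gamma\in(1/2,1)$ and $\delta_0\in\R$. There is a model with $T=2$ and $D=\R^2$, satisfying Assumptions \ref{a:basic} and \ref{a:tail}, for which the AM with $N=2$ and backward sampling has $\P(|Y_n|\to\infty)>0$ for every $n_0$, $X_0$, $\mu_0$ and $\Sigma_0$.
\end{proposition}

Both propositions are proved in Appendix \ref{app:examples}.

\section{Discussion}
\label{sec:discussion}

Under Assumption \ref{a:basic}, the adaptive FDI-CPF needs no lower bound on its covariance or scale, and with the plain move it needs no upper bound on the scale either. On a constrained domain, the ASWAM should be used with the plain move. The failure in Proposition \ref{prop:metropolised} may have very small probability, so it does not contradict the empirical stability reported in \cite{kv}.

Our results for unbounded domains are less complete than those for bounded ones. We have not determined whether $\P(\B)=1$ for the log-concave models above, or in general when $\gamma=1$, and the escape example concerns only the AM. We also do not know whether $\gamma>3/4$ is necessary. The autoregressive initialisation and the hyperparameter updates of \cite{kv} are not treated here.

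\appendix

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

We rescale the potentials so that $G_k\le1$, and hence $\pi_1\le1/\mathcal Z$. We write $|z|_\Sigma^2=z\tp\Sigma^{-1}z$, and $|A|$ for Lebesgue measure. The letter $c$ denotes positive finite constants, which may change between occurrences. The \emph{output} of iteration $n$ is $(X_n,\nu_n,\alpha_n)$, with $\alpha_n$ omitted for the AM, and $\F_n$ is the history up to $n$. The \emph{frozen chain} is the algorithm run with a fixed $C$.

The covariance enters an iteration only through $w_1,\dots,w_N$. The laws of the outputs under $C$ and $C'$ thus differ by at most $N\|q_C-q_{C'}\|_{\mathrm{tv}}$. This distance depends only on $C^{-1/2}C'C^{-1/2}$, and is at most $c\|C-C'\|$ on compact sets. Because $V$ is the conditional law of $B_1$,
\begin{equation}
\label{eq:rb}
 \E[\nu_n(\varphi)\mid\F_{n-1}]=\E[\varphi(Y_n)\mid\F_{n-1}],\qquad\E[\alpha_n\mid\F_{n-1}]=\P(B_1\ne1\mid\F_{n-1}).
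\end{equation}
Let $S_n=\Sigma_n+\mu_n\mu_n\tp$ and $b_n=\nu_n(z)-\mu_{n-1}$. From \eqref{eq:adapt}, and from $\det(I+A)\ge1+\operatorname{tr}A$ for positive semidefinite $A$,
\begin{align}
 S_n&=(1-\eta_n)S_{n-1}+\eta_n\nu_n(zz\tp)+\eta_n^2b_nb_n\tp,\label{eq:S}\\
 \log\frac{\det\Sigma_n}{\det\Sigma_{n-1}}&\ge d\log(1-\eta_n)+\log(1+\eta_n\chi_n),\qquad\chi_n=\nu_n\big(|z-\mu_{n-1}|^2_{\Sigma_{n-1}}\big).\label{eq:det}
\end{align}
Determinant bounds like \eqref{eq:det} are familiar from least squares theory \cite{lai-wei}. The first lemma is a local form of the CPF minorisations of \cite{alv,ldm}.

\begin{lemma}
\label{lem:minor}
We have $P_C(x,\ud x')\ge\mathcal ZN^{-T}k_C(x_1,x_1')\pi(\ud x')$, where
\[
 k_C(y,y')=\int_Dq_C(z-y)q_C(y'-z)\,\ud z.
\]
With the plain move, $k_C(y,y')$ may be replaced by $q_{2C}(y'-y)$.
\end{lemma}

\begin{proof}
Given the particle system up to time $k$, let $\Gamma_k^{(i)}$ be the law of the path $x'_{1:k}$ picked starting from $B_k=i$. Set $\Gamma_k=\sum_iW_k^{(i)}\Gamma_k^{(i)}$. Then $P_C(x,\cdot)=\E\Gamma_T$ and $\Gamma_k\ge N^{-1}\tilde W_k^{(2)}\Gamma_k^{(2)}$. The conditional expectation of $\tilde W_{k+1}^{(2)}\Gamma_{k+1}^{(2)}$ given the system up to time $k$ is
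\[
 \Gamma_k(\ud x'_{1:k})M_{k+1}(x'_k,\ud x'_{k+1})G_{k+1}(x'_k,x'_{k+1}).
\]
For ancestor tracing this is immediate. For backward sampling, summing over the ancestor gives the factor $\sum_aW_k^{(a)}(M_{k+1}G_{k+1})(Z_k^{(a)},x'_{k+1})$, which cancels the normalisation of the backward probabilities. Iterate, and note that the law of $Z_1^{(2)}$ dominates $k_C(x_1,y')\ud y'$ on $D$. With the plain move its density is $q_{2C}(y'-x_1)$.
\end{proof}

The next bound is a standard consequence of splitting \cite{nummelin}.

\begin{lemma}
\label{lem:small}
Let $P$ be $\pi$-invariant, and let $P(x,\cdot)\ge\epsilon\varrho$ for $x\in A$, where $\varrho$ is a probability and $\pi(A)>0$. For $0\le f\le1_A$ and all $x$,
\[
 \frac1m\sum_{k=1}^mP^kf(x)\le\frac1{\epsilon m}+\frac{\pi(f)}{\pi(A)}.
\]
\end{lemma}

\begin{proof}
Let $Q(x,\cdot)=P(x,\cdot)-\epsilon1_A(x)\varrho$. Iterating $\pi=\epsilon\pi(A)\varrho+\pi Q$ gives $\epsilon\sum_j\varrho Q^j\le\pi/\pi(A)$. Decomposing at the last regeneration, $P^k(x,\cdot)\le Q^k(x,\cdot)+\epsilon\sum_j\varrho Q^j$. Finally, $\epsilon Q^k1_A=Q^k1-Q^{k+1}1$ sums to at most one.
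\end{proof}

Given $(\mu,\Sigma)$, define $E_K=\{z\in D:|z-\mu|_\Sigma\le K\}$. However degenerate the adapted ellipsoid is, a fixed fraction of it lies in $D$.

\begin{lemma}
\label{lem:fat}
There is a constant $\kappa>0$ such that every pair $(\mu,\Sigma)=(\mu_n,\Sigma_n)$ satisfies
\begin{equation}
\label{eq:fat}
 \mu\in D,\qquad|E_1|\ge\kappa\sqrt{\det\Sigma}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\rho_0$ be uniform on a ball in $D$ centred at $\mu_0$, and $\rho_n=(1-\eta_n)\rho_{n-1}+\eta_n\nu_n$. This is a probability on $D$ with mean $\mu_n$, and
\[
 \Cov\rho_n=(1-\eta_n)\Cov\rho_{n-1}+\eta_n\Cov\nu_n+\eta_n(1-\eta_n)b_nb_n\tp.
\]
The matrices $\Sigma_n$ obey the same recursion with last term $\eta_nb_nb_n\tp$. By induction, $c_1^{-1}\Sigma_n\le\Cov\rho_n\le c_1\Sigma_n$ for a constant $c_1\ge(1-\eta_1)^{-1}$.

Change coordinates so that $\mu_n=0$ and $\Sigma_n=I$. For a unit vector $u$, let $s=\max_{E_1}|u\tp z|$. If $z\in D$, then $z/\max\{1,|z|\}\in E_1$, so
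\[
 c_1^{-1}\le\rho_n\big((u\tp z)^2\big)\le s^2(1+c_1d).
\]
Thus $s\ge s_0$ for a constant $s_0>0$. We can therefore pick $d$ points of $E_1$, each at distance at least $s_0$ from the linear span of the previous ones. With the origin, they span a simplex in $E_1$ of volume at least $s_0^d/d!$.
\end{proof}

The following lemma is the main estimate. Part (c) expresses the idea of \cite{vihola-collapse} that a chain with a small covariance spreads far relative to that covariance. Part (a) uses an entropy argument in the spirit of \cite{bdky} to handle the boundary of $D$.

\begin{lemma}
\label{lem:frozen}
Let $R,K\ge1$ and $\theta>0$. There are $M>R$, $\lambda>0$ and $m\ge1$ with the following property. Let $(\mu,\Sigma)$ satisfy \eqref{eq:fat} and $|\mu|+\|\Sigma\|\le R$. Run the frozen chain with $C=e^\delta\Sigma$ from any path, and set
\[
 p=\frac1m\sum_{k=1}^m\P(Y_k\notin E_K),\qquad a=\frac1m\sum_{k=1}^m\E\alpha_k.
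\]
\begin{enumerate}[(a)]
\item With the ASWAM, $\delta\le-M$ implies $a\ge1-1/N-\theta-2p$.
\item With the ASWAM and the plain move, $\delta\ge M$ implies $a\le\theta+2p$.
\item If $|\delta|\le M$ and $\lambda_{\min}(\Sigma)\le\lambda$, then $p\ge1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We show that (a) and (b) hold as soon as $M$ and $m$ exceed fixed thresholds. We then show that, given $M$, (c) holds for small $\lambda$ and all large $m$.

(a) Let $v=\sqrt{\det C}$ and $B(y,s)=\{z:|z-y|_C\le s\}$. The compact set $D_0=\{z\in D:|z|\le R+(2K+1)\sqrt R\}$ contains $E_{2K+1}$. Fix $r\ge1$ with $\P(\sum_i|w_i|_C>r)\le\theta/4$. Let $L\ge r$ be chosen below, and require $Le^{-M/2}\le K+1$. By Scheff\'e's lemma, $y\mapsto M_2(y,\cdot)$ is continuous in total variation, so there is a compact $\mathsf Y$ with $M_2(y,\mathsf Y^c)\le r/L$ for $y\in D_0$. (If $T=1$, ignore $\mathsf Y$.) The constants below do not depend on $\mu,\Sigma,\delta,m$, and only $c_L$ depends on $L$.

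For $y\in E_K$ and $s\le L$, the homothety with centre $y$ and ratio $se^{\delta/2}/(K+1)$ maps $E_1$ into $B(y,s)\cap D_0$. Hence
\begin{equation}
\label{eq:ball}
 |B(y,s)\cap D|\ge cs^dv,\qquad\pi_1(B(y,s))\ge cs^dv.
\end{equation}
Restricting the integral in Lemma \ref{lem:minor} to $B(x_1,1)$, we obtain
\begin{equation}
\label{eq:local}
 P_C(x,\ud x')\ge(c_Lv)^{-1}1\big(x_1'\in B(x_1,L)\big)\pi(\ud x'),\qquad x_1\in E_K.
\end{equation}
Let $A$ be the set of paths with $x_1\in E_K$ for which $B(x_1,r)\not\subset D$ or $x_2\notin\mathsf Y$. Surface area is monotone under inclusion of convex sets, so the points of $D\cap B(y,L)$ within $C$-distance $r$ of its boundary have volume at most $crL^{d-1}v$. Together with the choice of $\mathsf Y$, this gives
\begin{equation}
\label{eq:layer}
 \pi\big(A\cap\{x_1\in B(y,L)\}\big)\le crL^{d-1}v\qquad\text{for all }y.
\end{equation}

Start the chain first from $\varrho_y=\pi(\,\cdot\mid x_1\in B(y,1))$, where $y\in E_K$. Let $f_k$ be the (bounded) density of $X_k$ with respect to $\pi$, and $I_k=\pi(f_k\log f_k)$. By \eqref{eq:ball}, $I_0\le c-\log v$. Since $\E|Y_{m+1}-y|_C\le cm$, the variational inequality for relative entropy gives
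\[
 I_{m+1}\ge-\frac{\E|Y_{m+1}-y|_C}{m}-\log\int e^{-|z-y|_C/m}\pi_1(z)\,\ud z\ge-c-d\log m-\log v.
\]
The difference $I_k-I_{k+1}$ is the relative entropy of $f_k(x)\pi(\ud x)P_C(x,\ud x')$ with respect to the probability $f_{k+1}(x')\pi(\ud x)P_C(x,\ud x')$. By Pinsker's inequality, the numbers
\[
 \Delta_k=\iint|f_k(x)-f_{k+1}(x')|\,\pi(\ud x)P_C(x,\ud x')
\]
satisfy $\sum_{k=0}^m\Delta_k^2\le c(1+\log m)$. Integrate $f_k(x)\le f_{k+1}(x')+|f_k(x)-f_{k+1}(x')|$ against $\pi\otimes\pi$ over $\{x\in A,\ |x_1-x_1'|_C\le L\}$. By \eqref{eq:ball}--\eqref{eq:layer}, the result is
\[
 \P(X_k\in A)\le cr/L+c_L\Delta_k.
\]

Now start from any path. By \eqref{eq:ball} and \eqref{eq:local}, each visit of $Y_k$ to $E_K$ is followed, with probability $1/c_L$, by a regeneration from $\varrho_{Y_k}$. The expected number of visits before the first regeneration is at most $c_L$. Consequently,
\[
 \frac1m\sum_{k=0}^m\P(X_k\in A)\le\frac{cr}L+c_L\sqrt{\frac{1+\log m}m}\le\frac\theta8,
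\]
if we fix $L$ large and then take any sufficiently large $m$.

Suppose that $Y_{k-1},Y_k\in E_K$, that $X_{k-1},X_k\notin A$, and that $\sum_i|w_i|_C\le r$ in iteration $k$. Then all first particles lie in $D_0$, within Euclidean distance $r\sqrt{Re^{-M}}$ of $Y_{k-1}$, and the second state of $X_k$ lies in $\mathsf Y$. As $\log g$ is uniformly continuous on $D_0\times\mathsf Y$, we get $\alpha_k\ge1-1/N-\theta/4$ for large $M$. Averaging over $k$ gives $a\ge1-1/N-3\theta/4-2p-1/m$, which proves (a).

(b) If $B_1=i\ne1$ and $Y_{k-1},Y_k\in E_K$, then $|w_1+w_i|_C\le2Ke^{-M/2}$. For large $M$, this holds for some $i$ with probability at most $\theta/2$. By \eqref{eq:rb}, $a\le\theta/2+2p+1/m$.

(c) Fix a closed ball of radius $r_0$ in $D$, and an integer $J\ge K$. Looking along an eigenvector for $\lambda_{\min}(\Sigma)$, we find a point $y$ of this ball with $|y-\mu|_\Sigma\ge r_0/\sqrt\lambda$. Take $\lambda$ so small that this exceeds $3J$. Let $y_j$ lie on the segment $[\mu,y]$ with $|y_j-\mu|_\Sigma=3j$, for $j=1,\dots,J$. The sets $(E_1+y_j)/2$ are disjoint, and lie in $E_{2J}$ and in a bounded set that does not depend on $J$. Hence $\pi_1(E_{2J})\ge cJ\sqrt{\det\Sigma}$, whereas $\pi_1(E_K)\le cK^d\sqrt{\det\Sigma}$. Fix $J$ so that $\pi_1(E_K)\le\pi_1(E_{2J})/4$.

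For $x_1\in E_{2J}$ and $x_1'\in E_1$, \eqref{eq:fat} gives $k_C(x_1,x_1')\ge c/\sqrt{\det\Sigma}$, with $c$ depending on $J$ and $M$. Also $\pi_1(E_1)\ge c\sqrt{\det\Sigma}$. So Lemma \ref{lem:small} applies to $\{x_1\in E_{2J}\}$ with $\epsilon$ independent of $(\mu,\Sigma,\delta)$, and gives $1-p\le1/(\epsilon m)+1/4$.
\end{proof}

We transfer these estimates to the adaptive chain by a coupling as in \cite{roberts-rosenthal}. Call iteration $k$ \emph{large} if $\chi_k>\eta_k^{-1/2}$.

\begin{lemma}
\label{lem:window}
Fix $m$. There are constants $\epsilon_n\to0$ such that the following holds. If none of the iterations $n+1,\dots,k$ is large, where $k\le n+m$, then
\[
 \|\Sigma_n^{-1/2}\Sigma_k\Sigma_n^{-1/2}-I\|+|\mu_k-\mu_n|_{\Sigma_n}+|\delta_k-\delta_n|\le\epsilon_n.
\]
Given $\F_n$, the algorithm can be coupled with the frozen chain with covariance $C_n$ started at $X_n$ so that, with probability at least $1-\epsilon_n$, either the next $m$ outputs agree or one of the next $m$ iterations is large.
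\end{lemma}

\begin{proof}
If iteration $k$ is not large, then $\|\Sigma_{k-1}^{-1/2}\Sigma_k\Sigma_{k-1}^{-1/2}-I\|\le2\eta_k^{1/2}$, $|\mu_k-\mu_{k-1}|_{\Sigma_{k-1}}\le\eta_k^{3/4}$ and $|\delta_k-\delta_{k-1}|\le\eta_k$. This gives the first claim. Until a large iteration has occurred, $\|q_{C_k}-q_{C_n}\|_{\mathrm{tv}}$ is therefore uniformly $o(1)$, and we couple the increments $w_i$ maximally.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Stability.} With the ASWAM, set $\theta=\frac12\min\{\alpha_*,1-1/N-\alpha_*\}$ and $b=(2d+1)/\theta$. With the AM, set $\theta=1$ and $b=0$. Let $K^2=8(b+2d+1)$ and
\[
 \Phi_n=-\log\det\Sigma_n+b|\delta_n|.
\]
Fix an integer $R\ge1+|\delta_0|$, and take $M,\lambda,m$ from Lemma \ref{lem:frozen}. Call $\zeta_n$ \emph{$R$-bounded} if $|\mu_n|+\|\Sigma_n\|\le R$ and, for the Metropolised ASWAM, $\delta_n\le R$. Define
\[
 U_n=\max\Big\{-K^2,\frac{\Phi_{n+m}-\Phi_n}{m\eta_n}\Big\}.
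\]
For large $n$, \eqref{eq:det} gives $U_n\le2d+b$, so $|U_n|\le K^2$. We claim that, for large $n$,
\begin{equation}
\label{eq:drift}
 \E[U_n\mid\F_n]\le-\tfrac12\qquad\text{if $\zeta_n$ is $R$-bounded and }\Phi_n\ge bM-d\log\lambda.
\end{equation}

Let $E_K$ be defined by $(\mu_n,\Sigma_n)$. Let $\hat p$ and $\hat a$ be the averages of $\nu_k(E_K^c)$ and $\alpha_k$ over the $m$ iterations of the coupled frozen chain. Put
\[
 F=2d-\frac{K^2}4\hat p+bu,\qquad u=\begin{cases}\alpha_*-\hat a,&\delta_n\le-M,\\\hat a-\alpha_*,&\delta_n\ge M,\\1,&\text{otherwise.}\end{cases}
\]
Then $|F|\le K^2$. If one of the iterations is large, it contributes at least $\log(1+\eta_{n+m}^{1/2})$ to \eqref{eq:det}, so $U_n=-K^2\le F$ for large $n$. If none is, Lemma \ref{lem:window} gives $\chi_k\ge\frac12K^2\nu_k(E_K^c)$, and so $\log(1+\eta_k\chi_k)\ge\frac14\eta_kK^2\nu_k(E_K^c)$. If in addition the outputs agree, then $U_n\le F+o(1)$. Hence $\E[U_n\mid\F_n]\le\E[F\mid\F_n]+o(1)$.

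By \eqref{eq:rb}, $\hat p$ and $\hat a$ have expectations $p$ and $a$. If $|\delta_n|\ge M$, then Lemma \ref{lem:frozen}(a) or (b) applies, because $M>R$, and gives
\[
 \E[F\mid\F_n]\le2d-b\theta+(2b-K^2/4)p\le-1.
\]
Otherwise $\det\Sigma_n\le\lambda^d$, and (c) gives $\E[F\mid\F_n]\le2d-K^2/8+b=-1$. This proves \eqref{eq:drift}.

Let $a_i=m\eta_{im}$ and $D_i=U_{im}-\E[U_{im}\mid\F_{im}]$. By Hoeffding's lemma, for large $j$ the process $\exp\big((K^4a_j)^{-1}\sum_{i=j}^ka_i(D_i-\frac12)\big)$, $k\ge j$, is a supermartingale. Therefore
\[
 \P\Big(\sup_k\sum_{i=j}^ka_i(D_i-\tfrac12)>1\Big)\le e^{-1/(K^4a_j)},
\]
which is summable in $j$. Suppose that all $\zeta_n$ are $R$-bounded. By \eqref{eq:drift} and the Borel-Cantelli lemma, $\Phi_{im}$ increases by at most one over any sufficiently late stretch of indices $i$ on which it exceeds $bM-d\log\lambda$. Its upward increments tend to zero, so $\sup_n\Phi_n<\infty$. As $\|\Sigma_n\|\le R$, this bounds both $|\delta_n|$ and $1/\lambda_{\min}(\Sigma_n)$. A union over $R$ proves the first two assertions.

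\emph{Law of large numbers.} Work on the event that $(\zeta_n)$ stays in a given compact set $\K$, and let $0\le f\le1$. Taking traces in \eqref{eq:S} and summing by parts,
\[
 \sum_{k=1}^n\nu_k(|z|^2)\le(n+\eta_n^{-1})\sup_k\operatorname{tr}S_k\le cn.
\]
Since $\chi_k\le c(1+\nu_k(|z|^2))$, large iterations have zero asymptotic frequency. By \eqref{eq:rb} and the strong law for bounded martingale differences, the upper frequency of $\{|Y_k|>r\}$ is at most $c/r^2$.

By Lemma \ref{lem:minor}, the set $A=\{|x_1|\le r\}$ satisfies the hypothesis of Lemma \ref{lem:small} for large $r$, with $\epsilon$ uniform over $\K$. Consider the average of $(f1_A)(X_k)$ over a window $jm<k\le(j+1)m$, replaced by zero if the window contains a large iteration. By Lemma \ref{lem:window}, its conditional expectation is at most $1/(\epsilon m)+\pi(f)/\pi(A)+o(1)$ when $\zeta_{jm}\in\K$. The same martingale law gives
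\[
 \limsup_n\frac1n\sum_{k=1}^nf(X_k)\le\frac c{r^2}+\frac1{\epsilon m}+\frac{\pi(f)}{\pi(A)}.
\]
Let $m\to\infty$ and then $r\to\infty$, and repeat with $1-f$. Exhausting the parameter space by compact sets concludes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:bounded}}
\label{app:bounded}

The first two lemmas hold also for unbounded $D$, if $\pi_1$ has a second moment matrix $S_\pi$. The ASWAM is used with the plain move.

\begin{lemma}
\label{lem:accept}
With the ASWAM, $\bar\alpha(e^\delta\Sigma)$ tends to $1-1/N$ as $\delta\to-\infty$ and to $0$ as $\delta\to\infty$, uniformly for $\Sigma$ in compact sets. The zeros of $\delta\mapsto\bar\alpha(e^\delta\Sigma)-\alpha_*$ are isolated.
\end{lemma}

\begin{proof}
Both $x$ and $x'$ have law $\pi$. Up to an arbitrarily small probability, uniformly in $C$, $x_1$ lies in a compact subset of the interior of $D$, and $x'$ lies in a compact set. The first limit follows by continuity and positivity of $g$. The second follows because $B_1=i\ne1$ forces $w_1+w_i=x_1'-x_1$. Finally, $\bar\alpha(C)$ is the integral of a fixed bounded function against $\prod_iq_C(w_i)$. It is thus real analytic in $\delta$, and it is not constant.
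\end{proof}

Let $H_k=(\nu_k(z),\nu_k(zz\tp),\alpha_k)$, whose stationary mean is the locally Lipschitz function $h(C)=(\mu_\pi,S_\pi,\bar\alpha(C))$. Given a decomposition $H_k-h(C_{k-1})=e_k+r_k$, define
\[
 \omega(n,n')=\sup_{n<k\le n'}\Big\{\Big|\sum_{i=n+1}^k\eta_ie_i\Big|+|r_k|+\eta_k(1+|H_k|)\Big\}.
\]
The next lemma is deterministic, and of the type used in \cite{kushner-clark}.

\begin{lemma}
\label{lem:sa}
\leavevmode
\begin{enumerate}[(i)]
\item If $\omega(n,k)\le1$ and $\tau=\prod_{i=n+1}^k(1-\eta_i)$, then
\[
 \big|(\mu_k,S_k)-\tau(\mu_n,S_n)-(1-\tau)(\mu_\pi,S_\pi)\big|\le c(1+|\mu_n|^2)\,\omega(n,k).
\]
\item For each compact $\K_0$ there are a compact $\K$ and $\omega_0>0$ such that $\zeta_n\in\K_0$ and $\omega(n,k)\le\omega_0$ imply $\zeta_k\in\K$.
\item If $(\zeta_n)$ stays in a compact set and $\omega(n,\infty)\to0$, the adaptation converges.
\end{enumerate}
\end{lemma}

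\begin{proof}
(i) Let $z_n=0$, $z_k=(1-\eta_k)z_{k-1}+\eta_k(e_k+r_k)$ and $s_k=\sum_{i=n+1}^k\eta_ie_i$. Then
\[
 z_k-s_k=(1-\eta_k)(z_{k-1}-s_{k-1})+\eta_k(r_k-s_{k-1}),
\]
so $|z_k|\le3\omega(n,k)$. This proves the bound for $\mu_k$. For $S_k$, absorb the term $\eta_kb_kb_k\tp$ from \eqref{eq:S} into $r_k$.

(ii) The map $(\mu,S)\mapsto S-\mu\mu\tp$ is concave in the semidefinite order. So (i) keeps $(\mu_k,\Sigma_k)$ in a compact set when $\omega_0$ is small. On this set, Lemma \ref{lem:accept} gives $M$ and $\theta>0$ such that $\bar\alpha-\alpha_*\le-\theta$ for $\delta\ge M$, and $\bar\alpha-\alpha_*\ge\theta$ for $\delta\le-M$. If $\omega_0<\theta$, then $|\delta_k|$ grows by at most $2\omega_0$ during any stay outside $[-M,M]$.

(iii) By (i) and $\sum\eta_k=\infty$, $(\mu_k,\Sigma_k)\to(\mu_\pi,\Sigma_\pi)$. With the ASWAM, the increments of $\delta_k$ are thus $\eta_k(\psi(\delta_{k-1})+o(1))$ plus the terms of a convergent series, where $\psi(\delta)=\bar\alpha(e^\delta\Sigma_\pi)-\alpha_*$. A compact interval on which $\psi$ has no zero can eventually be crossed in one direction only. Every interval contains such a subinterval, so $\delta_k$ converges. The limit is a zero of $\psi$, because $\sum\eta_k=\infty$.
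\end{proof}

We use the Poisson equation decomposition of \cite{andrieu-moulines}; see also \cite{laitinen-vihola}.

\begin{lemma}
\label{lem:poisson}
Let $\gamma>1/2$ and $L\ge1$. Suppose that $(C_k)$ stays in a set on which $P_C(x,\cdot)\ge\epsilon\pi$ for all $x$, and that $\|C_k-C_{k-1}\|\le L\eta_k$. Let $H_k$ be any adapted variables with $\E[H_k\mid\F_{k-1}]=\varphi_{C_{k-1}}(X_{k-1})$ and $|H_k|,|\varphi_C|\le L$. Suppose that $\varphi_C(x)$ and $P_C(x,\cdot)$ are $L$-Lipschitz in $C$, the latter in total variation. Then
\[
 e_k:=H_k-\pi(\varphi_{C_{k-1}})=D_k+(u_{k-1}-u_k)+\eta_k\rho_k,
\]
where the $D_k$ are martingale differences and $|D_k|,|u_k|,|\rho_k|\le c(L/\epsilon)^3$. The series $\sum\eta_ke_k$ converges almost surely, and
\[
 \E\sup_k\Big|\sum_{i=n+1}^k\eta_ie_i\Big|^2\le c(L/\epsilon)^6n^{1-2\gamma}.
\]
\end{lemma}

\begin{proof}
Let $\hat\varphi_C=\sum_{i\ge0}P_C^i(\varphi_C-\pi(\varphi_C))$. Each $P_C$ contracts oscillations by $1-\epsilon$, so $|\hat\varphi_C|\le cL/\epsilon$. Telescoping $P_C^i-P_{C'}^i$ shows that $\hat\varphi_C$ is $cL^2/\epsilon^2$-Lipschitz in $C$. Take $u_k=\hat\varphi_{C_k}(X_k)$ and $\eta_k\rho_k=u_k-\hat\varphi_{C_{k-1}}(X_k)$. Let $D_k$ be $H_k+\hat\varphi_{C_{k-1}}(X_k)$ minus its conditional mean, which is $\pi(\varphi_{C_{k-1}})+u_{k-1}$. The last claims follow from martingale convergence, Doob's inequality and summation by parts.
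\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bounded}]
The $\nu_n$ are supported on $D$, so $\B$ is certain, and Theorem \ref{thm:main} applies. Let $\gamma>1/2$. Given a compact $\K$ containing $\zeta_0$, stop the adaptation for good just before it would leave $\K$. By Theorem \ref{thm:main}, the stopped and original processes coincide with probability tending to one as $\K$ increases. By Lemma \ref{lem:minor}, Lemma \ref{lem:poisson} applies to the stopped process. Lemma \ref{lem:sa}(iii), with $r_k=0$, shows that the original adaptation converges almost surely. The covariances of the stopped process then converge too, say to $C'_\infty$.

Apply Lemma \ref{lem:poisson} to the stopped process with $H_k=f(X_k)$. As $\sum_{k\le n}\eta_k=o(\sqrt n)$,
\[
 \sum_{k\le n}\big(f(X_k)-\pi(f)\big)=\sum_{k\le n}D_k+o(\sqrt n).
\]
Here $\E[D_k^2\mid\F_{k-1}]=v_{C_{k-1}}(X_{k-1})$, where $v_C$ is bounded and Lipschitz in $C$, and $\pi(v_C)=\sigma_f^2(C)$. A second application, with $H_k=v_{C_{k-1}}(X_{k-1})$, shows that the average conditional variance tends to $\sigma_f^2(C'_\infty)$. For bounded martingale differences, this implies the mixed normal limit with that variance \cite[Corollary 3.1]{hall-heyde}. Let $\K$ increase.
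\end{proof}

\section{Proof of Theorem \ref{thm:unbounded}}
\label{app:unbounded}

We may assume that $U$ is centred at the origin and has radius at most one. Let $A=\{|x_1|\le r\}$, where $r\ge1$, and $\pi_A=\pi(\,\cdot\mid A)$. We first bound the excursions of the frozen chain from $A$ through a weak Poincar\'e inequality; see \cite{alpw} for this technique.

\begin{lemma}
\label{lem:wpi}
Let $\varepsilon>0$. Uniformly for $C$ in a compact set, $\|\pi_AP_C^k-\pi\|_{\mathrm{tv}}\le ck^{-1/3}$, and the stationary frozen chain satisfies
\[
 \P(X_0\in A,\ X_1,\dots,X_k\notin A)\le ck^{-2+\varepsilon}.
\]
\end{lemma}

\begin{proof}
Write $P=P_C$, and let $|u|\le1$. By Lemma \ref{lem:minor},
\begin{align*}
 \mathcal D(u):=\pi(u^2)-\pi((Pu)^2)&=\iint\big(u(x')-Pu(x)\big)^2\pi(\ud x)P(x,\ud x')\\
 &\ge c\iint_{|x_1-x_1'|\le3}\big(u(x')-Pu(x)\big)^2\pi(\ud x)\pi(\ud x').
\end{align*}
For a unit ball $F$, let $u_F=\pi(u\mid x_1\in F)$. Let $F,F'$ be unit balls of $\pi_1$-mass at least $s$, with centres at most one apart. Jensen's inequality gives $|u_{F'}-(Pu)_F|\le c\sqrt{\mathcal D(u)}/s$. Using this also with $F'=F$, we get $|u_{F'}-u_F|\le c\sqrt{\mathcal D(u)}/s$. The display also bounds the variance of $u$ given $x_1\in F$ by $c\mathcal D(u)/s^2$.

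Now let $F$ have mass $s>0$ and centre $z$, with $|z|\le\rho$ and $\rho\ge1$. The unit ball $F_t$ centred at $(1-t)z$ contains $(1-t)F+tU$. By Assumption \ref{a:tail}, $\pi_1(F_t)\ge cs$. Indeed, for $t\le1/2$ use the subset $(1-t)F$, and for $t\ge1/2$ use $(1-t)z'+tU$, where $z'\in F$ has $\pi_1(z')\ge s/|F|$. Chaining $\lceil\rho\rceil$ such balls to the central unit ball $F_1$ gives
\[
 \int_{x_1\in F}(u-u_{F_1})^2\,\ud\pi\le\min\{4s,\ c\rho^2\mathcal D(u)/s\}\le c\rho\sqrt{\mathcal D(u)}.
\]
Cover $\{|z|\le\rho\}$ by $c\rho^d$ balls. For every $p$, we obtain $\pi((u-u_{F_1})^2)\le c\rho^{d+1}\sqrt{\mathcal D(u)}+c_p\rho^{-p}$. Taking $p$ large and optimising over $\rho$,
\begin{equation}
\label{eq:wpi}
 \mathcal D(u)\ge c\,\pi\big((u-u_{F_1})^2\big)^{2+\varepsilon}.
\end{equation}
A sequence in $[0,1]$ with $a_k-a_{k+1}\ge ca_k^{2+\varepsilon}$ satisfies $a_k\le ck^{-1+\varepsilon}$. Taking $a_k=\operatorname{Var}_\pi(P^ku)$ and $\varepsilon\le1/3$ gives the first claim, by the Cauchy-Schwarz inequality.

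Next let $u_0=1_{A^c}$ and $u_{k+1}=1_{A^c}Pu_k$. These functions vanish when $x_1\in F_1$, so \eqref{eq:wpi} gives $\pi(u_k^2)\le ck^{-1+\varepsilon}$. The lower bound on $\pi(\ud x)P(x,\ud x')$ is symmetric, so the same holds for the functions $u_k^*$ of the time-reversed chain. Let $p_k=\P(X_1,\dots,X_k\notin A)$. Then $p_{2k+1}=\pi(u_ku_k^*)\le ck^{-1+\varepsilon}$. The probability in the statement equals $p_k-p_{k+1}$ and is non-increasing in $k$, so it is at most $cp_{\lfloor k/2\rfloor}/k$.
\end{proof}

In the rest of this appendix, we count iterations from $n_0$, so that $\eta_k=\eta_*k^{-\gamma}$.

\begin{lemma}
\label{lem:trap}
For each compact $\K_0$ there is a compact $\K$, independent of $r$, with the following property. Start the algorithm at time $n$ from any $(X_n,\zeta_n)$ such that $X_n\sim\pi_A$ and $|\zeta_n-\zeta^\circ|\le n^{1/2-\gamma}$ for a non-random $\zeta^\circ\in\K_0$. With probability tending to one as $n\to\infty$, uniformly over such starts, $(\zeta_k)$ stays in $\K$, the adaptation converges and \eqref{eq:slln} holds.
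\end{lemma}

\begin{proof}
Append $f(X_k)$ to $H_k$ and $\pi(f)$ to $h$. By \eqref{eq:rb} and Jensen's inequality, all moments of $H_k$ under a stationary frozen chain are finite, uniformly in $C$. Take $\K$ and $\omega_0$ from Lemma \ref{lem:sa}(ii) for a compact neighbourhood of $\K_0$. Since $\gamma>3/4$, we can choose $1/2<\beta'<\beta<2\gamma/3$, and then $\varepsilon>0$ with
\[
 \beta'+3\varepsilon<\beta,\qquad3\beta+6\varepsilon<2\gamma,\qquad6\varepsilon<\beta,\qquad\beta'(2-\varepsilon)>1+\varepsilon.
\]
Stop the adaptation for good, without updating, at the first $k>n$ where $|H_k|>k^\varepsilon$ or the update would leave $\K$. We work with the stopped process, for which $\|C_k-C_{k-1}\|\le ck^{\varepsilon-\gamma}$.

\emph{Blocks.} By Lemma \ref{lem:minor}, $P_C(x,\cdot)\ge\epsilon_A\pi_A$ for $x\in A$, uniformly over $\K$. If $X_{k-1}\in A$, \emph{mark} iteration $k$ afterwards with probability
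\[
 \epsilon_A\frac{\ud\pi_A}{\ud P_{C_{k-1}}(X_{k-1},\cdot)}(X_k),
\]
using independent randomness. Marks do not affect the algorithm. Given the past, a mark has probability $\epsilon_A1_A(X_{k-1})$, and conditionally on a mark, $X_k\sim\pi_A$. Let $T_1=n$, let $m_j=\lceil T_j^\beta\rceil$, and let $T_{j+1}$ be the first mark after $T_j+m_j$. Let $\mathcal G_j$ be generated by $T_j$ and the history before $T_j$, with $\mathcal G_1$ trivial. Blocks with $T_j=\infty$ are omitted below.

\emph{Comparison with a frozen chain.} Condition on $\mathcal G_j$, and write $t=T_j$, $m=m_j$ and $C^\circ=C_{t-1}$. For $j=1$, let $C^\circ$ be the covariance given by $\zeta^\circ$. Then $X_t\sim\pi_A$, and $\|C_k-C^\circ\|\le cmt^{\varepsilon-\gamma}$ for $t\le k\le t+2m$. Let $\P^\circ$ be the law under which the increments of the next $2m$ iterations are drawn from $q_{C^\circ}$ instead, and let $\Lambda=\ud\P/\ud\P^\circ$.

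For fixed $s>1$, the function $C\mapsto\int q_C^sq_{C^\circ}^{1-s}$ is smooth near $C^\circ$, where it attains its minimum, one. It is thus at most $1+c_s\|C-C^\circ\|^2$ there. By successive conditioning, for large $n$,
\[
 \E^\circ\Lambda^s\le\exp\big(c_sm^3t^{2\varepsilon-2\gamma}\big)\le1+c_st^{-4\varepsilon}.
\]
The case $s=2$ and H\"older's inequality give, for events $E$ concerning these iterations,
\begin{equation}
\label{eq:compare}
 |\P(E)-\P^\circ(E)|\le ct^{-2\varepsilon},\qquad\P(E)\le c_s\P^\circ(E)^{1-1/s}.
\end{equation}
Under $\P^\circ$, the outputs are those of a frozen chain started from $\pi_A\le c\pi$.

Let $\ell=\lceil t^{\beta'}\rceil$. Call block $j$ \emph{good} if
\begin{enumerate}[(1)]
\item $|H_k|\le t^\varepsilon$ for $t<k\le t+2m$;
\item no $\ell$ consecutive paths among $X_{t+1},\dots,X_{t+2m}$ lie outside $A$;
\item $T_{j+1}\le t+m+\ell\lceil t^\varepsilon\rceil+1$, which is at most $t+2m$ for large $n$.
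\end{enumerate}
By Markov's inequality and Lemma \ref{lem:wpi}, (1) or (2) fails with $\P^\circ$-probability at most $cm\ell^{-2+\varepsilon}$. If (2) holds and (3) fails, then the first $\lceil t^\varepsilon\rceil$ visits to $A$ after $t+m$ produce no mark. This has $\P$-probability at most $(1-\epsilon_A)^{t^\varepsilon}$. By \eqref{eq:compare} with large $s$, the block is bad with conditional probability at most $cmt^{-1-\varepsilon}$. Since $T_{j+1}\ge T_j+m_j$,
\[
 \P(\text{some block is bad})\le c\,\E\sum_jm_jT_j^{-1-\varepsilon}\le c\sum_{k\ge n}k^{-1-\varepsilon}\to0.
\]

\emph{Noise.} The variable
\[
 J_j=\sum_{k=t+1}^{t+m}\eta_k\big(H_k1(|H_k|\le t^\varepsilon)-h(C^\circ)\big)
\]
is $\mathcal G_{j+1}$-measurable, and $|J_j|\le cmt^{\varepsilon-\gamma}$. By \eqref{eq:compare}, Lemma \ref{lem:wpi} and the moment bounds,
\[
 |\E[J_j\mid\mathcal G_j]|\le cm\eta_t\big(t^\varepsilon t^{-2\varepsilon}+t^\varepsilon m^{-1/3}+t^{-1}\big)\le cm\eta_tt^{-\varepsilon}.
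\]
The martingale with increments $D_j=J_j-\E[J_j\mid\mathcal G_j]$ has total variance at most $c\sum_{k\ge n}k^{\beta+2\varepsilon-2\gamma}$. The exponent is below $-4\gamma/3<-1$. So the martingale converges, and the supremum of its norm tends to zero in probability as $n\to\infty$.

A good block has at most $c\ell t^\varepsilon\le cmt^{-2\varepsilon}$ iterations after $t+m$, and $|h(C_{k-1})-h(C^\circ)|\le ct^{-\varepsilon}$ throughout it. Therefore
\[
 \sum_{k=T_j+1}^{T_{j+1}}\eta_k\big(H_k-h(C_{k-1})\big)=D_j+\rho_j\sum_{k=T_j+1}^{T_{j+1}}\eta_k,\qquad|\rho_j|\le cT_j^{-\varepsilon}.
\]
Set $r_k=\rho_j$ in this block, and $e_k=H_k-h(C_{k-1})-r_k$. If all blocks are good, the partial sums of $\sum\eta_ke_k$ equal the martingale at the ends of blocks, and vary by at most $cT_j^{\beta+\varepsilon-\gamma}$ within block $j$.

Hence, with probability tending to one, all blocks are good, $\omega(n,\infty)\le\omega_0$ and $\omega(k,\infty)\to0$. By (1) and Lemma \ref{lem:sa}(ii), the adaptation is then never stopped. It converges by Lemma \ref{lem:sa}(iii). Kronecker's lemma and $\inf_kk\eta_k>0$ show that the averages of $e_k+r_k$ tend to zero, which gives \eqref{eq:slln}.
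\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unbounded}]
(i) Let $E$ be the event that the adaptation converges and \eqref{eq:slln} holds. Suppose that $\zeta_{n-1}\in\K_0$ and $X_{n-1}\in A$. Iteration $n$ is marked with probability $\epsilon_A$, and $|\zeta_n-\zeta_{n-1}|\le n^{1/2-\gamma}$ except with probability $o(1)$, by the Gaussian tails of the $w_i$. Apply Lemma \ref{lem:trap} conditionally on the mark, with $\zeta^\circ=\zeta_{n-1}$, replacing $\zeta_n$ by $\zeta^\circ$ on the exceptional event. This gives $\P(E\mid\F_{n-1})\ge\epsilon_A-o(1)$. By Theorem \ref{thm:main}, almost surely on $\B$ there are infinitely many such $n$, for some $\K_0$ in a fixed exhausting sequence. L\'evy's zero-one law shows that $E$ occurs.

(ii) Take $\K_0=\{\zeta_0\}$, and let $\phi(x)$ be the probability of ever leaving $\K$ when starting from the path $x$. By Lemma \ref{lem:trap}, $\pi(\phi)\le\pi(A^c)+o(1)$ as $n_0\to\infty$. As $r$ is arbitrary, $\phi\to0$ in $\pi$-probability, and hence also under the initial law.

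(iii) By the proof of (ii), for large $j$ the process stays in $\K$ after the $j$th restart with conditional probability at least $1/2$, and then it is not restarted again. So the number of restarts is finite. After the last one, the process coincides with an unconstrained one for which $\B$ occurs. Apply (i) for each of the countably many possible restart times.
\end{proof}

\section{Proofs of Propositions \ref{prop:metropolised} and \ref{prop:escape}}
\label{app:examples}

\begin{proof}[Proof of Proposition \ref{prop:metropolised}]
Let $\theta=1-1/N-\alpha_*>0$ and $t_n=\sum_{k\le n}\eta_k$, which is of order $n^{1-\gamma}$. Call an iteration \emph{active} if the first particles are not all equal. An inactive iteration $k$ increases $\delta$ by $\theta\eta_k$.

Let $\Omega(n_1)$ be the event that, in every iteration $k>n_1$, all of $w_1$, $w_i$ and $w_1+w_i$ $(i\ge2)$ have $C_{k-1}$-norm at least $k^{-2}$. It is independent of $\F_{n_1}$, and its probability tends to one as $n_1\to\infty$. As $D$ is bounded, the first $n_1$ iterations are inactive with positive probability. Work on the intersection of these two events, with $n_1$ large. The constants below do not depend on $n_1$.

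We show by induction that $\delta_n\ge\theta t_n/2$ for $n\ge n_1$. This is clear for $n=n_1$; assume it before time $n$. In an active iteration $k\le n$, two first particles are at $C_{k-1}$-distance at least $k^{-2}$, and all $V^{(i)}$ are bounded below. So $\chi_k\ge ce^{\delta_{k-1}}k^{-4}$, and $\log(1+\eta_k\chi_k)\ge\theta t_k/4$. The determinants are bounded above, so summing \eqref{eq:det} gives
\[
 \sum_{k\le n',\ k\text{ active}}t_k\le ct_{n'}\qquad\text{for all }n'\le n.
\]
Each interval $(n'/2,n']$ thus contains at most $c_1$ active iterations, for a constant $c_1$. Summing over dyadic intervals, the active iterations have total step size at most $c$. Hence $\delta_n\ge\delta_0+\theta t_n-c\ge\theta t_n/2$, which completes the induction.

The state $Y_k$ changes only in active iterations. For every large $n$, it therefore takes a single value at least $n/(4c_1+4)$ times up to $n$. Partition $D$ into finitely many sets of $\pi_1$-mass less than $1/(4c_1+4)$. Then \eqref{eq:slln} cannot hold for all of their indicators.

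If $g$ does not depend on $z$, then $\delta_n=\delta_0+\theta t_n$ surely. Almost surely $\Omega(n_1)$ holds for some $n_1$, and the same count applies to the late active iterations.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:escape}]
The second state will confine $Y_n$ to a curved cell for so long that the covariance adapts to that cell. The next move then tends to be outwards.

\emph{The model.} For $z=(s,r)\in\R^2$, let $u(z)=r+s^2$ and $p(z)=\exp(-\max\{\theta u(z),|z|^{1/4}\})$, where $\theta\in(0,1]$ is chosen below. With $b=e^{\delta_0}/12$, partition the plane into the cells
\[
 F_{i,k}=\{i\le s<i+1,\ kb\le u<(k+1)b\},\qquad(i,k)\in\mathbb Z^2.
\]
Given $x_1=z$, let $x_2$ be the index of the cell of $z$ with probability $p(z)$, and a fixed point outside $\mathbb Z^2$ otherwise. Let $G_1=1$ and $G_2=1(x_2\in\mathbb Z^2)$. Then $\pi_1\propto p$. This function is positive and continuous, has convex superlevel sets and has all moments, so both assumptions hold.

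The chain $Y_n$ moves from $y$ to $y'\ne y$ with density $q_{2C}(y'-y)$ multiplied by $p(y')/(p(y)+p(y'))$ if the two points share a cell, and by $p(y')/4$ otherwise. Indeed, a change of cell requires that the second particle is chosen as the ancestor, that its child has positive weight, and that this child is selected.

The affine map $(s,r)\mapsto(s+i,\,r-2is-i^2+kb)$ sends $F=F_{0,0}$ onto $F_{i,k}$, and adds $kb$ to $u$. We use its inverse as \emph{cell coordinates}; the proposals and \eqref{eq:adapt} are equivariant under it. Call a cell \emph{regular} if $p=e^{-\theta u}$ on it. In a regular cell, with departures suppressed, the transitions leave invariant the density proportional to $e^{-\theta u}$ on $F$. Under this density $s$ is uniform, so its mean $\mu_F$ and covariance $\Sigma_F$ have $(\Sigma_F)_{11}=1/12$. Call $(\mu,\Sigma)$ \emph{tuned} if, in cell coordinates, it is within a small fixed distance of $(\mu_F,\Sigma_F)$. We choose this distance, uniformly in $\theta$, so that $\Sigma_{11}\ge1/16$ and $\Sigma\ge\Sigma_F/2$.

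In a tuned state, let $y\in F$ and $y'\sim N(y,2C)$, and let $k(y')$ be the second index of the cell of $y'$. Then $\E u(y')=u(y)+2C_{11}\ge3b/2$, so $\E k(y')\ge1/2$. Fix $\theta$ so small that, uniformly over tuned states,
\begin{equation}
\label{eq:outward}
 \E\big[k(y')e^{-\theta u(y')}\big]\ge1/4,\qquad\E e^{-\theta u(y')}\le3/2.
\end{equation}
Fix also $a\in(0,1/6)$ with $\gamma(1+2a)<1-a$.

\emph{One visit.} Number successive visits to cells by $j=j_0,j_0+1,\dots$, with $j_0$ large. Visit $j$ starts at time $t_j$ in the cell $(i_j,k_j)$, and we put $\ell_j=\theta bk_j$. Suppose that, at time $t_j$ and in cell coordinates,
\begin{equation}
\label{eq:entry}
\begin{gathered}
 k_j\ge j/16,\qquad|i_j|+|k_j|\le2j^{1+a},\qquad e^{\ell_j/2}\le t_j\le e^{(1+2a)\ell_j},\\
 |\mu|+\|\Sigma\|+\|\Sigma^{-1}\|\le c_2j^{2a},
\end{gathered}
\end{equation}
where $c_2$ is a large constant. All cells within index distance $j^a$ are then regular, because $|z|^{1/4}\le cj^{(1+a)/2}$ on them.

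Consider the chain with departures suppressed. While $\|\Sigma^{-1}\|\le cj^{2a}$ and $|\mu|+\|\Sigma\|\le cj^{4a}$, Lemma \ref{lem:poisson} applies with $\epsilon\ge\exp(-cj^{2a})$ and $L$ polynomial in $j$. Stop the adaptation just before these bounds would fail. As $t_j\ge e^{cj}$, we get $\omega(t_j,\infty)\le e^{-cj}$ except with probability $e^{-cj}$. By Lemma \ref{lem:sa}(i) and the concavity of $S-\mu\mu\tp$, the bounds then never fail, and the state is tuned at all times after $t_j+jt_j^\gamma$. By the choice of $a$, $jt_j^\gamma+1<e^{(1-a)\ell_j}$.

We have $p\le e^{-\theta u}$ everywhere, and $u$ lies above its tangent planes. So, under the same bounds, the probability of a departure in one iteration is at most $\exp(-\ell_j+cj^{4a})$. In a tuned state it is at least $ce^{-\ell_j}$, and the index increments $\Delta i,\Delta k$ at a departure have uniformly exponential tails. Except with probability $c\exp(-j^a/c)$, the visit is therefore \emph{successful}, meaning that
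\[
 e^{(1-a)\ell_j}\le t_{j+1}-t_j\le e^{(1+a)\ell_j},\qquad|\Delta i|+|\Delta k|\le j^a,
\]
and that the state is tuned at time $t_{j+1}-1$. Moreover, given a departure from a tuned state, $\Delta k\,1(|\Delta i|+|\Delta k|\le j^a)$ has mean at least $1/8$. This follows from \eqref{eq:outward}, because $k(y')=0$ on $F$.

\emph{Induction.} Start in a tuned state in the cell $(0,j_0)$, at time $t_{j_0}=\lceil e^{\ell_{j_0}/2}\rceil$. Apply Azuma's inequality to the centred truncated increments of $k_j$, stopped at the first failure. Outside an event of probability at most $\sum_{j\ge j_0}2\exp(-cj^{1/3-2a})$, success of all visits before $j$ implies
\[
 k_j-k_l\ge(j-l)/8-j^{2/3}\qquad(j_0\le l\le j).
\]
This gives $k_j\ge j/16$ and $t_j\le2j\exp\big((1+a)(\ell_j+cj^{2/3})\big)\le e^{(1+2a)\ell_j}$. The rest of the first line of \eqref{eq:entry} follows directly from success. For the second line, the update at time $t_j$ changes the tuned state by $o(1)$. The change of cell coordinates has a linear part which, like its inverse, has norm at most $cj^a$, and a translation of size at most $cj^{2a}$. So \eqref{eq:entry} propagates. For large $j_0$, all visits succeed with probability at least $1/2$, and then $u(Y_n)\to\infty$.

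It remains to reach the starting configuration. If $Y_1,\dots,Y_{t_{j_0}}$ were independent draws from $\pi_1$ conditioned on $F_{0,j_0}$, then \eqref{eq:adapt} and \eqref{eq:S} would give a tuned state with probability tending to one as $j_0\to\infty$. Indeed, the initial values are polynomial in $j_0$ in cell coordinates, whereas $t_{j_0}$ is exponential in $j_0$. The transitions of $Y_n$ have an everywhere positive density component, so the same event has positive probability for the algorithm.
\end{proof}

\end{document}
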